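\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Sum}{\operatorname{Sum}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Round Lower Bounds for Arbitrary Bandwidth-Limited Algorithms for Coupled Constrained Convex Optimization in Multi-Agent Networks}
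\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks how fast a network can solve a convex problem with coupled constraints when the only restriction on the algorithm is that each agent sends $s$ bits per round. Consider $q$ affine coupled constraints on at least $q$ variables, and any directed, time-varying network in which a round trip between two of the agents takes at least $\Delta$ rounds. We prove that after $k$ rounds every randomized algorithm has, on some normalized feasible instance, a Euclidean constraint violation of at least $(c/r)\exp(-Crsk/q^2)$, provided that $r=\lceil k/\Delta\rceil\le cq$. So the rate $1/k$ of primal-dual methods cannot be beaten before an agent has sent about $q^2/r$ bits. On fixed strongly connected digraphs, with as many variables as constraints, each of the two factors is of optimal order in a range of message sizes. An intermediate range remains open.

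For quadratic objectives with condition number $\kappa$ and constraints with condition number $\chi\ge2$, we prove that relative error $\eps$ needs $\Omega(\Delta\chi\sqrt\kappa\log(1/\eps))$ rounds, if $\chi\sqrt\kappa$ and $1/\eps$ are large and $s=o(q^2)$ with the other parameters fixed. A corresponding bound holds without constraints. To our knowledge, bounds of these orders were previously known only in linear-span and oracle models. The proofs rest on the Busemann--Straus--Grinberg inequality from integral geometry.

\medskip
\textbf{Keywords}: Distributed optimization, coupled constraints, time-varying networks, communication complexity, lower bounds.
\end{abstract}

\section{Introduction}\label{sec:1}
Let $m\ge2$ agents, linked by a directed network that may change in every round, be given the problem
\begin{equation}\label{P}
\min_{x\in\X}\ f(x)=\sum_{i=1}^mf_i(x)\qquad{\rm s.t.}\qquad h(x)=\sum_{i=1}^mh_i(x)\in\K .
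\end{equation}
Here $\X\subseteq\R^n$ is compact and convex, $\K=\R^p_-\times\{0_q\}$, and the pair $(f_i,h_i)$ is the private data of agent $i$. Gong and Zhang \cite{GZ} proposed a push-pull primal-dual method for \eqref{P} whose messages consist of $2(n+p+q)$ numbers. They report a rate slightly slower than $k^{-1/2}$, and they name faster convergence through a fixed stepsize as the next goal. This leads to the question of how far the rate can be improved with messages of that size.

The size of the messages matters. If $f=0$ and the constraints are affine, agents that may send their whole matrices can solve the problem as soon as everyone has heard from everyone. Agents with shorter messages still know their own data completely. They can factorize it, sketch it, or assemble a shared preconditioner over many rounds. We show that no such device improves the order of the first-order rates until the number of transmitted bits is nearly quadratic in the dimension.

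\subsection{Related Work}
Constant stepsizes are available for strongly convex problems with a common constraint set on time-varying digraphs \cite{ADGN} and for min-max problems on fixed graphs \cite{MT}. For separable coupled constraints on time-varying digraphs, Aybat and Hamedani \cite{AH} reach accuracy $\eps$ in $O(\eps^{-1}\log(1/\eps))$ rounds; see also \cite{KA}. If the whole constraint Jacobian is available, $O(\eps^{-1/2})$ evaluations suffice \cite{ZL}.

The lower bounds that accompany such methods restrict the form of the algorithm. The bound $\Omega(1/\eps)$ for affine constraints \cite{Nem92,OX} and its strongly convex counterpart \cite{SCKR} count matrix-vector products. The network bounds for consensus problems \cite{AS,Scaman,KBGF} and for coupled constraints \cite{Yar25,Yar26} confine the iterates to a span generated by prescribed operations. Neither model covers an agent that reads all its data and transmits an arbitrary function of it. Arjevani and Shamir \cite{AS} do treat arbitrary messages for quadratic objectives, but only for a single round.

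Another line of work bounds the total number of bits for arbitrary protocols \cite{TL,VWW,Ghadiri}. The closest result to ours is that of Dagan, Kur and Shamir \cite{DKS}: finding an approximate common null vector of two random matrices takes quadratically many bits of one-way communication. A bound on the total number of bits cannot give our results. At accuracy $\eps$, our instances can be solved with about $q/\eps$ bits per agent, up to a logarithm, which may be far less than we allow. What we bound is the amount of interaction.

Several earlier ideas enter the proofs. Two random subspaces of about half the dimension appear in \cite{DKS}. Simchowitz, El Alaoui and Recht \cite{SER} showed that information about a planted vector grows at most geometrically with the number of matrix-vector queries. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} passed from eigenvalue lower bounds to linear systems by shifted inversion. Induction over messages goes back to work on pointer chasing \cite{NW}, and the factorization of a transcript likelihood is standard in distributed estimation \cite{BGMNW}. Klartag and Regev \cite{KR} used the spherical Radon transform in communication complexity. We know of no earlier use of the Busemann--Straus--Grinberg inequality \cite{BS,Grinberg} to bound rounds.

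\subsection{Main Contribution}
We obtain three results. First, Theorem~\ref{thm:1} bounds the constraint violation of every algorithm from below in terms of latency, message size and the number of constraints. It holds on every sequence of digraphs, already for a zero objective. Second, Theorem~\ref{thm:2} removes the span assumption from the lower bounds for strongly convex quadratic problems, with and without coupled constraints, when messages are subquadratic and the condition numbers are large. Third, Theorem~\ref{thm:3} shows that two classical methods attain the bound of Theorem~\ref{thm:1} on fixed digraphs, each in its own range of message sizes.

The new tool is Lemma~\ref{lem:key}. It rests on the fact that what one agent's messages reveal about a hidden solution is at most $\rho$ times what that agent has been told, plus a term of order (bits)/(dimension). The factor $\rho$ tends to $1$ as the problem becomes ill-conditioned. It is essential that no constant is lost in $\rho$, because it is raised to the number of round trips.

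\subsection{Organization of This Paper}
Section~\ref{sec:2} describes the model, the problem classes and two reference algorithms. Section~\ref{sec:3} states the theorems and proves them. Section~\ref{sec:4} works out a periodic network, and Section~\ref{sec:5} concludes. Three auxiliary lemmas are proved in the appendices.

\section{Model and Algorithms}\label{sec:2}
\subsection{Notation and Definitions}
We use the Euclidean norm for vectors and the spectral norm for matrices. The projection onto a closed convex set $\Omega$ is $P_\Omega$, and $H^+$ is the pseudoinverse of $H$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants.

In round $t=1,2,\dots$ the network is a digraph $G(t)=(V,E(t))$ on $V=\{1,\dots,m\}$. An edge $(i,j)$ lets $i$ send to $j$.

\begin{defi}[Journey]
A journey is a directed walk whose successive edges belong to $E(t_1),\dots,E(t_j)$ for some rounds $t_1<\dots<t_j$. Its duration is $t_j-t_1+1$.
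\end{defi}

\begin{defi}[$s$-Bit Algorithm]\label{def:alg}
In round $t$, agent $i$ sends a string $Y_i(t)\in\{0,1\}^s$ to all its out-neighbors. The string is an arbitrary Borel function of the agent's own data, of a random seed shared by all agents, and of the strings it received in earlier rounds. After round $k$, agent~$1$ computes an output $\hat x\in\R^n$ in the same way. The algorithm may depend on the whole graph sequence and on all parameters of the problem class.
\end{defi}

Different messages to different neighbors are covered by concatenating them. The lower bounds need one assumption on the network, in which the agents may be relabeled.

\begin{ass}[Latency]\label{ass1}
Every journey that starts at agent $1$, visits agent $2$ and returns to agent $1$ has duration at least $\Delta$, where $\Delta$ is a positive integer.
\end{ass}

On a fixed strongly connected digraph of diameter $D$, one can take $\Delta=D$.

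\subsection{Problem Classes}
In the next two definitions $p=0$, $\X=\{x:\|x\|\le2\}$ and $h_i(x)=A_ix-b_i$. We write $A=\sum_iA_i$ and $b=\sum_ib_i$.

\begin{defi}[Feasibility Problems]
The class $\cP(n,q,\chi)$, with $\chi\ge1$, consists of the instances in which all $f_i=0$, the matrices $A_i$ and $A$ have norm at most $1$, the nonzero singular values of $A$ are at least $1/\chi$, and $Ax=b$ has a solution of norm at most $1$.
\end{defi}

\begin{defi}[Strongly Convex Problems]
The class $\cS(n,q,\kappa,\chi)$ consists of the feasible instances in which the $f_i$ are convex quadratics, $\nabla^2f$ is positive definite with condition number at most $\kappa$, the ratio of any two nonzero singular values of $A$ is at most $\chi$, and the minimizer $x^*$ is interior to $\X$. The class $\cS(n,\kappa)$ is defined in the same way without coupled constraints.
\end{defi}

All these instances satisfy the convexity, smoothness and Slater assumptions of \cite{GZ}. One of our upper bounds holds for general smooth problems. Let $\cL_i(x,\lambda)=f_i(x)+\lambda^\top h_i(x)$ and $F_i=(\nabla_x\cL_i,-h_i)$, with sums $\cL$ and $F$, and let $\K^\circ=\R^p_+\times\R^q$.

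\begin{ass}[Convexity and Smoothness]\label{ass2}
The local functions are differentiable, $f$ and the first $p$ components of $h$ are convex, and the other components are affine. The function $\cL$ has a saddle point $(x^*,\lambda^*)$ on $\X\times\K^\circ$ with $\|\lambda^*\|\le M$. With
$$\Omega=\X\times\{\lambda\in\K^\circ:\|\lambda\|\le M+1\},$$
a number $L\ge1$ bounds the diameter of $\Omega$ and the norm and Lipschitz constant of $F$ on $\Omega$. The agents know $\X$, $M$ and $L$.
\end{ass}

Every instance of $\cP(n,q,\chi)$ satisfies Assumption~\ref{ass2} with $M=0$ and $L=5$.

\subsection{Two Reference Algorithms}
The algorithms of this subsection serve to show that the lower bound is sharp. Both use the following way to add vectors, which is proved in Appendix~\ref{A1}.

\begin{lem}\label{lem:sum}
Let the network be a fixed strongly connected digraph of diameter $D$. Let agent $i$ hold $z_i\in\R^{n'}$, and let all agents know $\eta\in(0,1]$ and a positive bound $Z\ge\|\sum_iz_i\|_\infty$. Put $\ell=\lceil\log_2(8m\sqrt{n'}/\eta)\rceil$. In $2D+2\lceil n'\ell/s\rceil$ rounds, an $s$-bit algorithm can give all agents the same vector $\Sum(z_i;Z,\eta)$, which lies within distance $\eta Z$ of $\sum_iz_i$.
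\end{lem}

Algorithm~\ref{alg1} is the extragradient method \cite{Nem04} with rounded sums. Algorithm~\ref{alg2} is iterative refinement \cite{Moler}; a related distributed scheme appears in \cite{Ghadiri}. In both, all agents hold the same iterates.

\begin{algorithm}[htbp]
\caption{Rounded Extragradient Method.}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE Number of iterations $\tau$, point $\omega^0\in\Omega$. Set $\eta=1/(L\tau)$.
\FOR{$t=0,\dots,\tau-1$}
\STATE $\xi^t=\Sum(F_i(\omega^t);L,\eta)$, \quad $\hat\omega^t=P_\Omega(\omega^t-\xi^t/(2L))$,
\STATE $\hat\xi^t=\Sum(F_i(\hat\omega^t);L,\eta)$, \quad $\omega^{t+1}=P_\Omega(\omega^t-\hat\xi^t/(2L))$.
\ENDFOR
\ENSURE The primal part $\hat x$ of $\tau^{-1}\sum_t\hat\omega^t$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Iterative Refinement for $\cP(n,q,\chi)$.}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE Number of iterations $\tau$, precision $\eta\le1/(8\chi)$. Set $x^0=0$ and $Z_t=(4\eta\chi)^t$.
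\STATE $\tilde A=\Sum(A_i;1,\eta)$, with the matrices read as vectors in $\R^{nq}$.
\FOR{$t=0,\dots,\tau-1$}
\STATE $\tilde e^t=\Sum(b_i-A_ix^t;Z_t,\eta)$,
\STATE $z^t=$ the least-norm minimizer of $\|\tilde Az-\tilde e^t\|$ over $\|z\|\le Z_t$, \quad $x^{t+1}=x^t+z^t$.
\ENDFOR
\ENSURE $\hat x=x^\tau$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:3}
We state the three theorems first. In each, $c$ and $C$ are suitable absolute constants and $\hat x$ is the output after $k\ge1$ rounds.

\begin{thm}\label{thm:1}
Let Assumption~\ref{ass1} hold. Put $\nu=\min\{n,q\}$ and $r=\lceil k/\Delta\rceil$, and suppose that $r\le c\nu$. For every $s$-bit algorithm there is an instance in $\cP(n,q,Cr)$ on which, with probability at least $4/5$,
\begin{equation}\label{main}
\Big\|\sum_{i=1}^mh_i(\hat x)\Big\|>\frac cr\exp\Big(-\frac{C\,r\,s\,k}{\nu^2}\Big).
\end{equation}
\end{thm}

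\begin{thm}\label{thm:2}
Let Assumption~\ref{ass1} hold, and consider either
\begin{enumerate}[\hspace{1em}(a)]
\item the class $\cS(n,q,\kappa,\chi)$ with $\kappa\ge1$ and $\chi\ge2$, and put $T=\chi\sqrt\kappa$, $\nu=\min\{n,q\}$; or
\item the class $\cS(n,\kappa)$, and put $T=\sqrt\kappa$, $\nu=n$.
\end{enumerate}
Suppose that an $s$-bit algorithm achieves $\|\hat x-x^*\|\le\eps\|x^*\|$ with probability at least $2/3$ on every instance of the class. Let
$$\Lambda=\min\Big\{\frac1\eps,\ \frac{\nu^2}{T(sk+\nu)}\Big\}.$$
If $T\ge C$ and $\Lambda\ge C$, then $k\ge c\,\Delta\,T\log\Lambda$. In particular, if $\Delta$, $T\ge C$ and $\eps\le1/C$ are fixed and $s=o(\nu^2)$, then $k\ge c\,\Delta\,T\log(1/\eps)$ for all large $\nu$.
\end{thm}

\begin{thm}\label{thm:3}
Let the network be a fixed strongly connected digraph of diameter $D$, and let $k\ge CD$. With suitable parameters, the following bounds are reached within $k$ rounds of $s$ bits.
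\begin{enumerate}[\hspace{1em}(a)]
\item Let Assumption~\ref{ass2} hold, put $n'=n+p+q$, and let $sD\ge n'\log(2mn'Lk)$. Then Algorithm~\ref{alg1} gives
$$\max\{f(\hat x)-f(x^*),\ \dist(h(\hat x),\K)\}\le CL^3D/k.$$
\item Let $k\le Dn$ and $sk\ge Cnq\log(2mnq\chi)$. Then on $\cP(n,q,\chi)$ Algorithm~\ref{alg2} gives $\hat x\in\X$ with
$$\|h(\hat x)\|\le\exp\big(-c\,sk^2/(Dnq)\big).$$
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:tight}
Fix a strongly connected digraph of diameter $D$ and let $CD\le k\le cDq$. Let $\eps^*$ be the infimum of the violations that an $s$-bit algorithm can guarantee to every agent on $\cP(q,q,q)$ with probability $2/3$. Theorems~\ref{thm:1} and~\ref{thm:3} give
$$
\eps^*=\begin{cases}
\Theta(D/k)&\text{if }\ Cq\log(mqk)/D\le s\le Dq^2/k^2,\\[3pt]
\exp\big(-\Theta(sk^2/(Dq^2))\big)&\text{if }\ s\ge Cq^2\log(mq)/k.
\end{cases}
$$
In the first range, longer messages do not improve the order of the error. For message sizes between the two ranges our bounds do not match.
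\end{rem}

\begin{rem}
In the instances built for Theorems~\ref{thm:1} and~\ref{thm:2}(a), each agent's functions depend on its own block of variables only. The proofs use no coordinates of $\hat x$ outside the block of agent~$1$ to form their estimates. The bounds therefore also hold for resource allocation problems with constraint $\sum_iA_ix_i=b$, in which each agent outputs only $x_i$.
\end{rem}

\begin{rem}
With two linked agents, Theorem~\ref{thm:2}(b) gives the bound $\Omega(\sqrt\kappa\log(1/\eps))$ of \cite{AS} for unrelated quadratic functions, for all algorithms with subquadratic messages. The same bound follows for the number of passes of a streaming least-squares solver with $o(n^2)$ bits of memory, since two agents can run the solver by exchanging its memory.
\end{rem}

\subsection{Lower Bound Analysis}
Both lower bounds come from one estimation problem. Fix integers $N\ge12$ and $N/3\le d<N/2$, and a number $\theta>0$. Put
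$$g=1-\frac{2d}N\in\Big(0,\frac13\Big],\qquad\rho=\frac{N-d}d=\frac{1+g}{1-g}\le e^{3g}.$$
Draw $u$ from the uniform probability measure $\sigma$ on the unit sphere of $\R^N$. Given $u$, draw independently
\begin{itemize}
\item two subspaces $U_1,U_2$, each uniform among the $d$-dimensional subspaces containing $u$;
\item a hint $a=\theta u+\xi/\sqrt N$, where $\xi$ is a standard Gaussian vector.
\end{itemize}
Let $P_i$ be the orthogonal projection onto $U_i$ and let $H=2I-P_1-P_2$. Then $0\preceq H\preceq2I$ and $Hu=0$. By rotation invariance, $U_i$ has the uniform probability law $dU$ on the Grassmannian. Given $U_i$ alone, $u$ is uniform on the unit sphere of $U_i$.

In an \emph{$(R,S)$-protocol}, player $i\in\{1,2\}$ knows $a$, $U_i$ and an independent shared seed. The players exchange $R$ messages, whose senders and lengths are fixed in advance, with at most $S$ bits in total. Player~$1$ then outputs a vector $v\in\R^N$.

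We need the following inequality of Busemann and Straus \cite{BS} and Grinberg \cite{Grinberg}, in the form for Borel sets. It is also the case of an indicator function in \cite{DPP}.

\begin{lem}[\cite{Gardner}]\label{lem:bsg}
Let $\mathbb B^j$ be the unit ball of $\R^j$. Every bounded Borel set $\mathcal C\subset\R^N$ satisfies
$$\int\Big(\frac{\vol_d(\mathcal C\cap U)}{\vol_d(\mathbb B^d)}\Big)^NdU\le\Big(\frac{\vol_N(\mathcal C)}{\vol_N(\mathbb B^N)}\Big)^d .$$
\end{lem}

By duality, it limits what an event about $U_1$ can reveal about $u$.

\begin{lem}\label{lem:dual}
Let $\A$ be a Borel set of $d$-dimensional subspaces with measure $\alpha>0$, and let $K_\A(u)=\Pr[U_1\in\A\mid u]/\alpha$. Then
$$\int K_\A^{N/(N-d)}\,d\sigma\le\alpha^{-1/(N-d)} .$$
\end{lem}
\begin{proof}
Call the integral $J$. It is finite because $K_\A\le1/\alpha$. Put $\varphi=K_\A^{d/(N-d)}$, and let $\bar\varphi(U)$ be the mean of $\varphi$ over the unit sphere of $U$. Apply Lemma~\ref{lem:bsg} to $\mathcal C=\{tz:\|z\|=1,\ 0\le t\le\varphi(z)^{1/d}\}$. In polar coordinates it reads
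$$\int\bar\varphi^N\,dU\le\Big(\int\varphi^{N/d}d\sigma\Big)^d=J^d.$$
Now compute $\E[1_\A(U_1)\varphi(u)]$ by conditioning first on $u$ and then on $U_1$. H\"older's inequality gives
$$\alpha J=\int_\A\bar\varphi\,dU\le\alpha^{1-1/N}J^{d/N},$$
which rearranges to the claim.
\end{proof}

The next lemma is the core of the paper. We write $\R v$ for the span of $v$.

\begin{lem}\label{lem:key}
For every $(R,S)$-protocol and every $\delta\in(0,1)$,
\begin{equation}\label{key}
\Pr[\dist(u,\R v)\le\delta]\cdot\log\frac1\delta\le(R+1)e^{3gR}\Big(2\theta^2+\frac{6S}{N^2}\Big)+\frac3N .
\end{equation}
\end{lem}
\begin{proof}
By conditioning on the seed, we may assume that the protocol is deterministic.

\medskip\noindent\textbf{Step 1: Factorize the likelihood.}
Let $\pi$ be the transcript of the first $t$ messages. Let $\A_i=\A_i(a,\pi)$ be the set of subspaces on which player $i$ would send each of its messages in $\pi$, given $a$ and the preceding messages. For fixed $a$, the transcript equals $\pi$ exactly when $(U_1,U_2)\in\A_1\times\A_2$. So the measures $\alpha_i$ of the sets $\A_i$ satisfy $\sum_\pi\alpha_1\alpha_2=1$, and this sum has at most $2^S$ terms. Transcripts with $\alpha_1\alpha_2=0$ occur with probability zero and are omitted.

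Let $\gamma$ be the Gaussian law $\mathcal N(0,I/N)$, and put
$$K_0=\exp\big(N\theta\ip au-N\theta^2/2\big),\qquad K_i=K_{\A_i}(u)\quad(i=1,2).$$
Since $a$, $U_1$ and $U_2$ are independent given $u$, the triple $(u,a,\pi)$ has density
\begin{equation}\label{dens}
\alpha_1\alpha_2K_0K_1K_2
\end{equation}
with respect to the product of $\sigma$, $\gamma$ and counting measure. Define
$$I_0=\E\log K_0=N\theta^2/2,\qquad I_i(t)=\E\log K_i\quad(i=1,2).$$
These numbers are finite. Indeed, $\Pr[\pi\mid u,a]\le\alpha_iK_i\le1$ and $e^{-2N\theta\|a\|}\Pr[\pi\mid a]\le\alpha_i\le1$, and the conditional entropies of $\pi$ are at most $S\log2$.

\medskip\noindent\textbf{Step 2: Compare the two players.}
By \eqref{dens}, Lemma~\ref{lem:dual} and $\alpha_2\le1$,
\begin{align*}
\E\,\frac{K_1^{N/(N-d)}}{K_0K_1K_2}
&\le\int\sum_\pi\alpha_1\alpha_2\int K_1^{N/(N-d)}\,d\sigma\,d\gamma\\
&\le\int\sum_\pi(\alpha_1\alpha_2)^{1-1/(N-d)}\,d\gamma\le2^{S/(N-d)}.
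\end{align*}
The last inequality is H\"older's inequality for a probability vector with at most $2^S$ entries. Take logarithms and apply Jensen's inequality. This gives
$$\frac N{N-d}I_1(t)-I_0-I_1(t)-I_2(t)\le\frac{S\log2}{N-d}.$$
The players can be interchanged. With $\beta=I_0+S\log2/(N-d)$, we obtain
\begin{equation}\label{rec}
I_1(t)\le\rho\,(I_2(t)+\beta),\qquad I_2(t)\le\rho\,(I_1(t)+\beta).
\end{equation}

\medskip\noindent\textbf{Step 3: Count the messages.}
We have $I_1(0)=I_2(0)=0$. If player~$1$ sends message $t$, then $\A_2$ does not change. Hence $I_2(t)=I_2(t-1)$, and \eqref{rec} gives $I_1(t)\le\rho(I_2(t-1)+\beta)$. The other case is symmetric. Since $\rho\ge1$, induction yields
\begin{equation}\label{growth}
\max\{I_1(t),I_2(t)\}\le t\rho^t\beta .
\end{equation}

\medskip\noindent\textbf{Step 4: Bound the probability of success.}
Take $t=R$, and let $\mathbb P$ be the law of $(u,a,U_1,\pi)$. Define $\mathbb P'$ by keeping the law of $(u,U_1)$, drawing $a\sim\gamma$ and a uniform subspace $U_2$ independently of everything else, and running the same protocol. Given $(u,a,U_1)$, the transcript $\pi$ has probability $1_{\A_1}(U_1)\alpha_2K_2$ under $\mathbb P$ and $1_{\A_1}(U_1)\alpha_2$ under $\mathbb P'$. Thus $d\mathbb P/d\mathbb P'=K_0K_2$, and by \eqref{growth}
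$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=I_0+I_2(R)\le(R+1)\rho^R\beta .$$

Let $\mathcal E$ be the event $\dist(u,\R v)\le\delta$. It implies that $\dist(u,\R P_1v)\le\delta$, and in particular that $P_1v\ne0$. The vector $v$ is a function of $(a,U_1,\pi)$. Under $\mathbb P'$, given these variables, $u$ is uniform on the unit sphere of $U_1$. Its squared distance from a fixed line in $U_1$ then has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$, because the ratio of the densities is increasing. Hence $\mathbb P'(\mathcal E)\le\delta^{d-1}$. The data processing inequality for the indicator of $\mathcal E$ now gives
$$\mathbb P(\mathcal E)\,(d-1)\log\frac1\delta\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log2 .$$
Inequality \eqref{key} follows from $d-1\ge N/4$, $N-d\ge N/2$ and $\rho\le e^{3g}$.
\end{proof}

Two more lemmas connect the estimation problem with \eqref{P}. They are proved in Appendices~\ref{A2} and~\ref{A3}.

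\begin{lem}\label{lem:sim}
Let Assumption~\ref{ass1} hold and put $r=\lceil k/\Delta\rceil$. Consider $J$ runs of an $s$-bit algorithm, each of $k$ rounds. Suppose that in each run the data of agent $i\in\{1,2\}$ is a function of $(a,U_i)$ and the other agents have zero data. Then a $(2r+1,\,2Jsk)$-protocol lets player~$1$ compute all $J$ outputs.
\end{lem}

\begin{lem}\label{lem:geo}
There is an absolute constant $C_0\ge400$ with the following property. If $C_0/N\le\theta^2\le g$, then with probability at least $0.9$ the following event $\cG$ occurs:
$$H\succeq\Big(\frac g{C_0}\Big)^2I\ \text{ on }u^\perp,\qquad\ip a{H^+a}\le\frac{C_0^2}g,\qquad\frac\theta2\le\ip au\le2\theta,\qquad\|a\|\le2 .$$
\end{lem}

\medskip
\textbf{Proof of Theorem \ref{thm:1}:}
Take $N=\lfloor\nu/2\rfloor$. For small $c$, the hypothesis $r\le c\nu$ gives $N\ge6C_0r$. The possible values of $g$ are spaced by $2/N$, so we can choose $d$ with
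$$\frac1{6r}\le g\le\frac1{3r}.$$
Put $\theta=\sqrt g$. Then Lemma~\ref{lem:geo} applies.

\medskip\noindent\textbf{Step 1: Build the instance.}
For $x=(x_1,x_2)\in\R^N\times\R^N$, let
$$h_1(x)=\frac13\Big(P_1x_1,\ \ip a{P_1x_1}-\frac\theta4\Big),\qquad h_2(x)=\frac13(-P_2x_2,\ 0).$$
All other local functions are zero. We add unused variables and zero rows to reach the sizes $n$ and $q$, and ignore them below.

Assume $\cG$. Then $A_1$, $A_2$ and $A$ have norm at most $\sqrt6/3<1$. The point with $x_1=x_2=\theta u/(4\ip au)$ is feasible and has norm less than $1$.

For any $x$, write $w=P_1x_1=tu+w'$ with $w'\perp u$. Suppose that $\|P_1x_1-P_2x_2\|\le3\eps$. Since $w\in U_1$, we have $\ip w{Hw}=\dist(w,U_2)^2\le9\eps^2$. The event $\cG$ and the Cauchy--Schwarz inequality then give
\begin{equation}\label{perp}
\|w'\|\le\frac{3C_0\eps}g,\qquad|\ip a{w'}|\le\sqrt{\ip a{H^+a}\ip w{Hw}}\le\frac{3C_0\eps}\theta .
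\end{equation}

We first use this to bound the singular values. The matrix $A$ vanishes on the orthogonal complement of $U_1\times U_2$. Let $x\in U_1\times U_2$ and $\eps=\|Ax\|$. The last row gives $|\ip aw|\le3\eps$, so $|t|\theta/2\le6C_0\eps/\theta$ by \eqref{perp}. Hence $\|x_1\|\le15C_0\eps/g$ and $\|x_2\|\le\|x_1\|+3\eps\le18C_0\eps/g$. It follows that $\|x\|\le200C_0r\|Ax\|$. So on $\cG$ the instance belongs to $\cP(n,q,200C_0r)$.

\medskip\noindent\textbf{Step 2: A small violation reveals $u$.}
Let $\delta\in(0,1)$ and $\eps=g\delta/(48C_0)$. Assume $\cG$ and $\|h(\hat x)\|\le\eps$, and decompose $w=P_1\hat x_1$ as above. The last constraint and \eqref{perp} give
$$t\ip au\ge\frac\theta4-3\eps-\frac{3C_0\eps}\theta\ge\frac\theta4-\frac{6C_0\eps}\theta\ge\frac\theta8 .$$
Thus $t\ge1/16$, and $\dist(u,\R w)\le\|w'\|/t\le48C_0\eps/g=\delta$.

\medskip\noindent\textbf{Step 3: Apply the information bound.}
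By Lemma~\ref{lem:sim}, $v=P_1\hat x_1$ is the output of a protocol with $R=2r+1$ and $S=2sk$. Here $gR\le1$, $R+1\le4r$ and $\theta^2\le1/(3r)$. So the right side of \eqref{key} is at most
$$\Gamma=55+1000\,rsk/N^2.$$
Choose $\delta=e^{-10\Gamma}$. Lemma~\ref{lem:key} gives $\Pr[\dist(u,\R v)\le\delta]\le0.1$. By Step~2, with probability at least $0.8$ both $\cG$ occurs and $\|h(\hat x)\|>\eps$. Hence there is an instance arising from $\cG$ on which $\|h(\hat x)\|>\eps$ with probability at least $0.8$ over the seed. Since $\eps\ge e^{-10\Gamma}/(288C_0r)$ and $N\ge\nu/3$, this proves \eqref{main}.\qed

\medskip
\textbf{Proof of Theorem \ref{thm:2}:}
The solution of each instance below gives one step of inverse iteration for $H$. Successive steps would cost further round trips. We use partial fractions to replace $l$ successive steps by $l$ simultaneous ones of higher accuracy.

Take $N=\lfloor\nu/3\rfloor$ and $l=\lfloor\frac14\log\Lambda\rfloor$. We have $\nu\ge T\Lambda$, so for large $C$ we get $l\ge8$ and $N\ge\nu/4\ge T\Lambda/4$. We can therefore choose $d$ with
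$$\frac{3C_0}T\le g\le\frac{6C_0}T\le\frac13 .$$
Put $\theta^2=2^{-l}g$. Then $N\theta^2\ge\frac34C_02^{-l}\Lambda\ge C_0$, so Lemma~\ref{lem:geo} applies. Define
$$\mu_0=\Big(\frac g{C_0}\Big)^2,\qquad\mu_j=\frac{l+j}{2l}\,\mu_0,\qquad w_j=\mu_j(\mu_jI+H)^{-1}a\qquad(j=1,\dots,l).$$
Note that $3/T^2\le\mu_j\le\mu_0$.

\medskip\noindent\textbf{Step 1: Build one instance for each $j$.}
Only agents $1$ and $2$ have nonzero data. In case (a), the variables are $x_1,x_2,y\in\R^N$, and
\begin{align*}
f_1&=\tfrac12\|x_1-P_1a\|^2+\tfrac\kappa2\|y\|^2,&h_1&=P_1x_1-\sqrt{\kappa\mu_j}\,y,\\
f_2&=\tfrac12\|x_2-P_2a\|^2,&h_2&=-P_2x_2 .
\end{align*}
The Hessian has condition number $\kappa$. The matrix $AA^\top=P_1+P_2+\kappa\mu_jI$ has condition number at most $1+2/(\kappa\mu_j)\le1+2\chi^2/3\le\chi^2$. Eliminating $y$ turns its cost into $\|P_1x_1-P_2x_2\|^2/(2\mu_j)$. At $x_i=P_iw_j$, the gradient of the resulting objective with respect to $x_i$ equals $P_i(w_j-a+Hw_j/\mu_j)=0$. So, ignoring $\X$ for the moment, the minimizer is
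$$x_i^*=P_iw_j,\qquad y^*=(P_1-P_2)w_j/\sqrt{\kappa\mu_j}.$$

In case (b), let $f_i(x)=\frac12\|(I-P_i)x\|^2+\frac{\mu_j}4\|x-a\|^2$ on $\R^N$ for $i=1,2$. The Hessian $H+\mu_jI$ has condition number at most $1+2\kappa/3\le\kappa$, and the minimizer is $w_j$.

In both cases, each unused variable $z$ is given to agent $2$ with a cost proportional to $z^2$, chosen so that the condition number does not change. Unused constraints are zero rows.

On $\cG$ we have
$$\|w_j\|^2+\frac{\ip{w_j}{Hw_j}}{\mu_j}=\ip a{w_j}\le\ip au^2+\mu_j\ip a{H^+a}\le5g.$$
Also $\|(P_1-P_2)w_j\|^2\le2\ip{w_j}{Hw_j}$. Hence $\|x^*\|^2\le10g<4$ in both cases, and the instance belongs to the class. So on $\cG$, one run of the algorithm lets agent~$1$ estimate $P_1w_j$ within $4\eps\sqrt g$ with probability at least $2/3$.

\medskip\noindent\textbf{Step 2: Amplify the probability.}
Run the algorithm $100l$ times on each of the $l$ instances, with independent seeds. Fix $(u,a,U_1,U_2)$ in $\cG$. By Hoeffding's inequality, with probability at least $1-le^{-5l}\ge0.99$, more than half of the runs succeed for every $j$. Let $\hat w_j$ be the first estimate that lies within $8\eps\sqrt g$ of more than half of the estimates for instance $j$, or zero if there is none. When more than half of the runs succeed, such an estimate exists and is within $8\eps\sqrt g$ of a successful one. So with overall probability at least $0.89$, the event $\cG$ occurs and
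\begin{equation}\label{est}
\|\hat w_j-P_1w_j\|\le12\eps\sqrt g\qquad(j=1,\dots,l).
\end{equation}

\medskip\noindent\textbf{Step 3: Combine the solutions.}
Partial fractions give
$$\phi(z):=\prod_{j=1}^l\frac{\mu_j}{\mu_j+z}=\sum_{j=1}^l\zeta_j\frac{\mu_j}{\mu_j+z},\qquad\zeta_j=\prod_{1\le i\le l,\ i\ne j}\frac{l+i}{i-j},$$
and
$$\sum_{j=1}^l|\zeta_j|\le\sum_{j=1}^l\frac{(2l)^{l-1}}{(j-1)!\,(l-j)!}=\frac{(4l)^{l-1}}{(l-1)!}\le11^l .$$
We have $\phi(0)=1$. For $z\ge\mu_0$ each factor of $\phi$ is at most $\frac12\sqrt{\mu_0/z}$, so $\phi(z)^2\le4^{-l}\mu_0/z$. On $\cG$ it follows that
$$\|\phi(H)a-\ip auu\|^2\le4^{-l}\mu_0\ip a{H^+a}\le4^{-l}g .$$
Let $v=\sum_j\zeta_j\hat w_j$. Recall that $\sum_j\zeta_jw_j=\phi(H)a$, that $P_1u=u$ and that $\eps\le e^{-4l}$. Under $\cG$ and \eqref{est},
$$\|v-\ip auu\|\le(2^{-l}+12\cdot11^l\eps)\sqrt g\le2^{1-l}\sqrt g .$$
Dividing by $\ip au\ge2^{-1-l/2}\sqrt g$ gives $\dist(u,\R v)\le2^{2-l/2}\le1/e$.

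\medskip\noindent\textbf{Step 4: Apply the information bound.}
By Lemma~\ref{lem:sim}, $v$ is the output of a protocol with $R=2\lceil k/\Delta\rceil+1$ and $S=200l^2sk$. Apply Lemma~\ref{lem:key} with $\delta=1/e$, and use $R+1\le e^{gR}/g$ and $3/N\le0.09$. This gives
$$0.8\le e^{4gR}\Big(2^{1-l}+\frac{1200\,l^2sk}{gN^2}\Big)\le e^{4gR}\Big(2^{1-l}+\frac{19200\,l^2}\Lambda\Big).$$
For large $C$ the last bracket is at most $3\cdot2^{-l}$. Hence $R\ge c'T\log\Lambda$ for an absolute constant $c'>0$. Since $R\le2k/\Delta+3$ and $T\ge C$, we conclude that $k\ge c\Delta T\log\Lambda$.

For the last assertion, suppose that $k<c\Delta T\log(1/\eps)$. Then $sk=o(\nu^2)$, so $\Lambda=1/\eps$ for large $\nu$. This contradicts the bound just proved.\qed

\subsection{Convergence Analysis}
\textbf{Proof of Theorem \ref{thm:3}:}
Let $c_1>0$ be a small absolute constant, let $C$ be large in terms of $c_1$, and take $\tau=\lfloor c_1k/D\rfloor\ge c_1k/(2D)$.

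\medskip\noindent\textbf{Part (a).}
By Lemma~\ref{lem:sum} and the condition on $s$, each sum takes $O(D)$ rounds and has error at most $1/\tau$. So the algorithm ends within $k$ rounds. For $\omega\in\Omega$, the optimality conditions of the two projections and Young's inequality give
$$\frac1L\ip{\hat\xi^t}{\hat\omega^t-\omega}\le\|\omega^t-\omega\|^2-\|\omega^{t+1}-\omega\|^2+\frac{\|\hat\xi^t-\xi^t\|^2}{4L^2}-\|\hat\omega^t-\omega^t\|^2 .$$
Since $\|\hat\xi^t-\xi^t\|\le L\|\hat\omega^t-\omega^t\|+2/\tau$, the last two terms sum to at most $2/(L\tau)^2$. Averaging over $t$ yields
$$\frac1\tau\sum_t\ip{F(\hat\omega^t)}{\hat\omega^t-\omega}\le\frac{L^3}\tau+\frac2{L\tau^2}+\frac L\tau\le\frac{4L^3}\tau .$$
Take $\omega=(x^*,\lambda)$. Since $\cL$ is convex-concave and $x^*$ is feasible, the left side is at least $\cL(\hat x,\lambda)-f(x^*)$. Maximizing over $\lambda$ gives
$$f(\hat x)-f(x^*)+(M+1)\dist(h(\hat x),\K)\le4L^3/\tau .$$
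The saddle point inequality gives $f(\hat x)-f(x^*)\ge-M\dist(h(\hat x),\K)$. Both errors are therefore at most $4L^3/\tau$.

\medskip\noindent\textbf{Part (b).}
Take $\eta=\exp(-c_1sk/(nq))$. The condition on $sk$ gives $\eta\le(8mnq\chi)^{-2}$. Hence $4\eta\chi\le\sqrt\eta\le1/2$, and the word length in Lemma~\ref{lem:sum} is $O(c_1sk/(nq))$. The matrix sum takes $O(D+c_1k)$ rounds. Each later sum takes $O(D+c_1k/n)=O(D)$ rounds. So the algorithm ends within $k$ rounds.

We show by induction that $x^t$ is within distance $Z_t$ of the solution set of $Ax=b$. This holds for $t=0$. If it holds for $t$, then $e^t=b-Ax^t$ has norm at most $Z_t$, so the call of $\Sum$ is valid. For $\|z\|\le Z_t$, the vectors $\tilde Az-\tilde e^t$ and $Az-e^t$ differ by at most $2\eta Z_t$, and the second vanishes for some such $z$. Thus $\|Ax^{t+1}-b\|\le4\eta Z_t$, and $x^{t+1}$ is within $4\eta\chi Z_t=Z_{t+1}$ of the solution set. Finally, $\|\hat x\|\le\sum_tZ_t\le2$ and $\|h(\hat x)\|\le Z_\tau\le\eta^{\tau/2}$.\qed

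\section{Example}\label{sec:4}
The networks in \cite{GZ} are those in which the union of any $B$ consecutive graphs is strongly connected. Take a directed cycle on the $m$ agents whose edges are present only in rounds divisible by $B$, with self-loops in all rounds. A round trip must use all $m$ edges of the cycle in different active rounds. So Assumption~\ref{ass1} holds with $\Delta=(m-1)B$.

Let $n=q$ be large and $p=0$. If the method of \cite{GZ} sends $\ell$-bit numbers on this network, then $s=4q\ell$. By Theorem~\ref{thm:1}, every algorithm with messages of this size has a worst-case violation of at least
$$c\,\frac{(m-1)B}k\qquad\text{for }\ (m-1)B\le k\le\sqrt{(m-1)Bq/\ell}.$$
This covers every choice of stepsizes, momentum, local solvers and compression.

Conversely, on any such network, the set of agents that know a given string grows in every $B$ rounds until it contains all agents. So the rounded vectors of Appendix~\ref{A1} can be added in $(m-1)B$ rounds if each agent forwards all those it has seen. This needs $s=O(mq\log(mqk))$ bits. The proof of Theorem~\ref{thm:3}(a) then gives violation $O(mB/k)$ for $k\ge CmB$. Thus, for fixed $m$, $B$ and $k\ge CmB$, the optimal worst-case violation on $\cP(q,q,q)$ over these networks is $\Theta(mB/k)$ for all large $q$, whenever $Cmq\log(mqk)\le s=o(q^2)$.

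\section{Conclusion}\label{sec:5}
We proved lower bounds on the number of rounds for problems with affine coupled constraints that assume nothing about the algorithm except the length of its messages. With subquadratic messages and in high dimension, they have the same order as the bounds known for first-order methods. With long messages on a fixed digraph, the same inequality shows that iterative refinement has the optimal exponent in the range of Remark~\ref{rem:tight}.

One range is unresolved. With $r$ round trips, we show that an agent needs about $q^2/r$ bits to beat the rate $1/r$, while about $q^2\log(mq)$ bits suffice on a fixed digraph when $n=q$. We expect the true threshold to be close to $q^2$, but we have not proved this.

\appendix
\section{Proof of Lemma \ref{lem:sum}}\label{A1}
Each agent rounds every coordinate to the nearest integer multiple of $\eta Z/(m\sqrt{n'})$. The sum of the rounded vectors is within $\eta Z$ of $\sum_iz_i$. In each coordinate, the sum of the corresponding integers has absolute value at most $2m\sqrt{n'}/\eta<2^{\ell-1}$. So it is determined by its residue modulo $2^\ell$.

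Write the $n'$ residues one after another, each with its least significant bit first, and cut this string into blocks of $s$ bits. Block $t$ of a coordinatewise sum modulo $2^\ell$ depends only on blocks $1,\dots,t$ of the summands. Fix a tree of shortest paths into agent~$1$. An agent at depth $j\ge1$ sends block $t$ of the sum over its subtree in round $t+D-j$. It has received block $t$ from its children one round earlier. So agent~$1$ knows the total after $D+\lceil n'\ell/s\rceil$ rounds. Forwarding the blocks along a tree of shortest paths out of agent~$1$ takes at most as long again.\qed

\section{Proof of Lemma \ref{lem:sim}}\label{A2}
Consider one run first. Say that $(i,t')$ \emph{reaches} $(i',t)$ if there is a journey from $i$ to $i'$ that uses only rounds $t',\dots,t-1$. Agents other than $1$ and $2$ have known data, so their strings are known functions of what they have received. We can therefore trace each received string back until we meet strings of agents $1$ and $2$. This shows that, for $\{i,i'\}=\{1,2\}$, everything agent $i'$ receives before round $t$ is determined by the seed, by its own earlier strings, and by the strings $Y_i(t')$ for which $(i,t')$ reaches $(i',t)$.

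For $j=1,\dots,r$, let block $j$ consist of the rounds $t\le k$ with $(j-1)\Delta<t\le j\Delta$. For $t\le k$, let $\iota(t)$ be the largest $j$ such that $(1,t')$ reaches $(2,t)$ for some $t'$ in block $j$, or $0$ if there is none. The function $\iota$ is nondecreasing and depends only on the graphs.

Player~$2$ begins by sending all $Y_2(t)$ with $\iota(t)=0$. Then, for $j=1,\dots,r$, player~$1$ sends all $Y_1(t)$ with $t$ in block $j$, and player~$2$ replies with all $Y_2(t)$ with $\iota(t)=j$.

By the definition of $\iota$, player~$2$ can compute its strings in time. Now let $t$ be in block $j$, and suppose that $(2,t'')$ reaches $(1,t)$. If $\iota(t'')\ge j$, there would be a round trip within the rounds $(j-1)\Delta+1,\dots,t-1$. Its duration would be less than $\Delta$, contrary to Assumption~\ref{ass1}. So $Y_2(t'')$ has already been sent, and player~$1$ can also compute its strings in time.

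The protocol has $2r+1$ messages and $2sk$ bits. At the end player~$1$ knows all strings and computes $\hat x$. The schedule is the same for every run, so $J$ runs are simulated by concatenating messages.\qed

\section{Proof of Lemma \ref{lem:geo}}\label{A3}
The hypothesis gives $N\ge gN\ge C_0$. Condition on $u$. We can realize $U_i$ as the kernel of an $(N-d)\times N$ matrix $W_i$, where all rows of $W_1$ and $W_2$ are independent standard Gaussian vectors in $u^\perp$. Let $W$ be the two matrices stacked and restricted to $u^\perp$. It is a standard Gaussian matrix with $N_1=(1+g)N$ rows and $N_2=N-1$ columns. Since $W_i^\top W_i\preceq\|W\|^2(I-P_i)$,
\begin{equation}\label{comp}
W^\top W\preceq\|W\|^2H\quad\text{on }u^\perp .
\end{equation}

We use three facts about such matrices. For $t>0$,
\begin{align*}
\Pr\big[\|W\|>\sqrt{N_1}+\sqrt{N_2}+t\big]&\le e^{-t^2/2}&&\text{\cite{DS}},\\
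\Pr\big[\sigma_{\min}(W)\le t(\sqrt{N_1}-\sqrt{N_2-1})\big]&\le(Ct)^{N_1-N_2+1}+e^{-cN_1}&&\text{\cite{RV}},
\end{align*}
and the inverse Wishart mean is $\E(W^\top W)^{-1}=I/(N_1-N_2-1)=I/(gN)$.

Let $a'$ be the projection of $a$ onto $u^\perp$. It is independent of $W$ and has covariance $I/N$ on $u^\perp$, so $\E\ip{a'}{(W^\top W)^{-1}a'}\le1/(gN)$. Also $\sqrt{N_1}-\sqrt{N_2-1}\ge g\sqrt N/3$. For a small absolute constant $c_2>0$ and large $C_0$, each of the following five events therefore fails with probability at most $0.02$:
\begin{gather*}
\|W\|\le3\sqrt N,\qquad\sigma_{\min}(W)\ge c_2g\sqrt N,\qquad\ip{a'}{(W^\top W)^{-1}a'}\le\frac{50}{gN},\\
|\ip\xi u|\le\frac{\theta\sqrt N}2,\qquad\|\xi\|\le1.4\sqrt N .
\end{gather*}
The third bound is Markov's inequality, and the last two are Chebyshev's inequality.

When all five events occur, \eqref{comp} gives $H\succeq(c_2g/3)^2I$ on $u^\perp$ and $\ip a{H^+a}\le450/g$. The last two events give $\theta/2\le\ip au\le2\theta$ and $\|a\|\le\theta+1.4\le2$. Taking $C_0\ge3/c_2$ completes the proof.\qed

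\end{document}
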